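# When Label Shift Supervises Invariant Representation Learning: Learnability and a Label-Free Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized label shift (GLS) correction combines a conditionally invariant representation with a reweighting of the labels. Its guarantees involve a conditional discrepancy that is defined through the target labels, and algorithms replace these labels by pseudo labels of uncontrolled bias. We show that label shift itself can supply the missing supervision. We consider many unlabeled domains whose label distributions vary independently of their class-conditional distributions. The learner also has one labeled domain and a rough, possibly biased, estimate of each label distribution. No model is imposed on the conditional shift beyond GLS. On the theoretical side, we prove that conditional invariance is learnable *if and only if the law of the label distributions has finitely many affine symmetries*. For a broad class of laws, including every Dirichlet law, we construct an unlabeled objective whose excess value equals the supervised conditional discrepancy up to constants, simultaneously for all bounded measurable scores. With the resulting weights, reweighted marginal alignment becomes sufficient and necessary for GLS correction. On the methodological side, we give a kernel algorithm that removes the bias of the rough estimates at a dimension-free rate.

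## 1 Introduction

A model trained in one environment is usually deployed in many others. A diagnostic system, for example, is trained at one hospital and used at hospitals that differ in both their equipment and their disease prevalence. *Dataset shift* theory asks when the model can be corrected without collecting labels at every site.

The two differences correspond to the two factors of $P_{XY}=P_{X|Y}P_Y$. A change of $P_Y$ is *label shift*, and is corrected by importance weights [6], [9]. A change of $P_{X|Y}$ is *conditional shift*, and is corrected by a transformation $Z=g(X)$ [7]. Aligning the marginal laws of $Z$ is harmful when label shift is present [3]. GLS therefore asks for invariance of the law of $Z$ given $Y$ [2]. Luo and Ren [1] organize the correction as a triplet $(g,h,w)$ of transformation, hypothesis and weight, and argue that it is sufficient and necessary for transfer.

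This theory describes the correct triplet, but does not say whether it can be learned. The weight estimator is consistent when $g$ is conditionally invariant, while checking that $g$ is conditionally invariant requires target labels. The algorithm of [1] breaks the circle with a warm-up stage and pseudo labels, without a guarantee.

We break it by using the variation of the label distribution across unlabeled domains. *Theoretical aspects*: a representation that is not conditionally invariant distorts each domain's label distribution by a random affine map. We determine exactly when such distortions can be detected and removed without labels. *Methodological aspects*: the proof yields an objective that can be minimized by stochastic gradient steps. The contributions are the following.

- Conditional invariance is learnable from unlabeled domains exactly when the law of the label shift has a finite affine symmetry group (Thm. 2). With two classes, any non-constant label shift suffices.
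- An unlabeled objective is proved equivalent to the supervised conditional discrepancy, with constants that depend only on the law of the label shift (Thm. 3). This gives a risk bound without the usual unobservable conditional term (Thm. 4).
- A sharp threshold is found for the accuracy that identification requires of the warm-up stage (Prop. 2).
- A kernel algorithm is given with a finite-sample guarantee (Thm. 5). For Dirichlet label shift its potential is an explicit quartic (Prop. 3).

Sec. 2 reviews earlier results and Sec. 3 states the theory. Sec. 4 gives the algorithm, Sec. 5 treats the Dirichlet case, and Sec. 6 concludes.

## 2 Preliminary

**Notations.** There are $K\ge2$ classes. Let $V=\{v\in\mathbb R^K:\mathbf 1^\top v=1\}$ and $V_0=\{v:\mathbf 1^\top v=0\}$, and let $\Delta\subset V$ be the simplex with vertices $e_1,\dots,e_K$. Affine maps of $V$ are identified with $K\times K$ matrices whose columns lie in $V$. Their differences form the space $\mathbb A=\{H:\mathbf 1^\top H=0\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm, so $|Hq|\le\|H\|$ for $q\in\Delta$. The integral of $f$ against a measure $Q$ is $Qf$. The total variation and 1-Wasserstein distances are $d_{\rm TV}$ and $W_1$.

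### 2.1 Dataset Shift Theory

**Dataset Shift Scenario.** Let $P$ be the source, with every class present, and let $Q$ be a target. The reweighted source $P^w$ has label distribution $wp_Y$ and the class-conditionals of $P$. The ideal weight is $w^*=q_Y/p_Y$, and $\varepsilon_Q$ denotes the risk on $Q$. The sufficiency theorem of Luo and Ren implies the following bound.

**Theorem 1 ([1, Thm. 2]).** *If the loss is bounded by $M$, then every triplet satisfies*
$$|\varepsilon_{P^w}(h\circ g)-\varepsilon_Q(h\circ g)|\le 2M\Big[d_{\rm TV}(P^w_Y,Q_Y)+\mathbb E_{Q_Y}d_{\rm TV}(P_{Z|Y},Q_{Z|Y})\Big].$$

**The Unobservable Term.** Both terms on the right involve target labels. So does the joint optimal error in [4]. Tachet des Combes et al. derive conditional alignment from reweighted marginal alignment, but either assume that the target is already correctly clustered or keep the target error in the bound [2, Thms. 3.3 and 3.4]. With one target and no further structure, some such term is unavoidable [5].

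### 2.2 Invariant Representation Learning

Existing guarantees supply the missing structure in three main ways.

The first is to model the conditional shift, for example as a location-scale or monotone map [6], [7], [8]. Unsupervised risk estimation similarly assumes Gaussian scores [20] or conditionally independent views [21]. The second is to use labels from many domains, as in Wu et al. [10].

The third, closest to this paper, is to use many unlabeled domains in which only one factor changes. Roberts et al. [11] and Kanamori et al. [12] recover classes from varying label proportions, but require the same class-conditionals in every domain. Saengkyongam et al. [13] learn robustness to perturbations of the covariates, but exclude a direct effect of the environment on the label. Here both factors change in every domain.

Several ideas below come from elsewhere. Random domains appear in [23], and independent change of the two factors is the usual anticausal postulate [14], [15]. Recovering a signal through a nonlinear contrast matched to its law is the principle of blind equalization and source separation [16], [17], [18]. The demixing step in Thm. 4 is that of learning from label proportions [19]. To our knowledge, the symmetry criterion and the equivalence between unlabeled and supervised objectives are new.

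## 3 Theoretical Results

**Motivation.** The average output of a classifier on an unlabeled domain is observable. It equals the confusion matrix of that domain applied to its label distribution. We want to make this matrix the same in all domains while seeing only the product. Sec. 3.1 characterizes when this is possible, and Sec. 3.2 constructs the objective. Sec. 3.3 recovers the full triplet, and Sec. 3.4 studies the warm-up stage. Proofs are in the supplementary material.

A *domain* consists of a label distribution $q\in\Delta$ and class-conditionals $\mathbf Q=(Q_1,\dots,Q_K)$. Its unlabeled marginal is $Q_X=\sum_yq_yQ_y$. It comes with a rough estimate $\tilde q\in\Delta$ of $q$, such as the average prediction of a warm-up model. A *population* is a law of $(q,\mathbf Q,\tilde q)$, and $\mathbb E$ denotes expectation under it. We write $\mu$ for the law of $q$ and $S$ for the convex hull of its support.

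**Definition 1 (Scores).** A *score* is a bounded measurable map $f:\mathcal X\to V$. Its *confusion matrix* in a domain is $C_f=[Q_1f,\dots,Q_Kf]$. Thus $Q_Xf=C_fq$.

We use three assumptions.

- **(A1) Independent shifts.** $q$ is independent of $\mathbf Q$.
- **(A2) GLS.** Some unknown score $f^*$ has $C_{f^*}=I$ almost surely.
- **(A3) Warm-up of radius $\delta$.** $|\tilde q-q|\le\delta$ almost surely. The error may depend on the domain in any way.

(A2) is the setting of [1]. Suppose that $g$ is conditionally invariant and the laws $P_{Z|Y=y}$ are linearly independent. Then some bounded $\chi$ satisfies $P_{Z|Y=y}\chi=e_y$ for every $y$, and projecting $\chi\circ g$ onto $V$ gives $f^*$. Conversely, for small $t>0$, drawing $Z$ from $(1-t)\mathbf 1/K+tf^*(X)$ gives a randomized representation with both properties. The classes may overlap, and their shifts may be arbitrarily large and mutually dependent.

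### 3.1 Learnability of Conditional Invariance

**Definition 2 (Learnability).** The law $\mu$ is *learnable* if there is $\delta>0$ such that, on every finite input space, some learner has the following property. It receives $(Q_X,\tilde q)$ for $m$ independent domains and the class-conditionals of one further domain. For every population with label law $\mu$ that satisfies (A1)–(A3), its output $\hat f$ obeys
$$\mathbb E_{\mathbf Q}\|C_{\hat f}-I\|^2\to0\quad\text{in probability as }m\to\infty .$$

Finite input spaces only keep the definition free of capacity conditions. The results of Sec. 3.2 and Sec. 4 hold on arbitrary input spaces.

**Definition 3 (Fields).** A *field* is a $C^1$ map $G:V\to V_0$ such that $|G|\le1$ on $\Delta$, $\|DG\|_{\rm op}\le1$, and $DG$ is 1-Lipschitz in operator norm. Its *bias* and *curvature* are
$$b_\mu(G)=\big\|\mathbb E_\mu[G(q)q^\top]\big\|,\qquad \kappa_\mu(G)=\min_{H\in\mathbb A,\ \|H\|=1}\mathbb E_\mu\langle DG(q)Hq,Hq\rangle .$$

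Always $\kappa_\mu(G)\le1$. If $G=\nabla\Psi$, zero bias and positive curvature say that $C\mapsto\mathbb E_\mu\Psi(Cq)$ has a nondegenerate local minimum at $C=I$. No convex $\Psi$ has this property, since shrinking $q$ toward its mean would not increase the value. The potential must be convex only *on average along affine perturbations*.

Let $\mathrm{Aut}(\mu)$ and $\mathrm{Aut}(S)$ be the groups of invertible affine maps of $V$ that preserve $\mu$ and $S$. The first is contained in the second.

**Theorem 2 (Characterization of learnability).** *For every law $\mu$ on $\Delta$, the following are equivalent.*

*(a) $\mu$ is learnable.*

*(b) $\mathrm{Aut}(\mu)$ is finite.*

*(c) Some field has zero bias and positive curvature.*

*If $\mathrm{Aut}(S)$ is finite, the field in (c) can be taken to be a gradient.*

The group $\mathrm{Aut}(S)$ is finite whenever $S$ is a full-dimensional polytope. This covers every Dirichlet law, every finitely supported law that spans $V$, and every non-constant law when $K=2$.

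Learning fails in only two situations. Either the label shift is confined to a proper affine subspace, or its law has a continuous rotational symmetry in suitable coordinates. In particular, learning fails when the label distribution does not vary. Label shift is the obstacle to marginal invariance in [1] and [3], but here it is what makes conditional invariance learnable.

### 3.2 A Label-Free Conditional Discrepancy

Curvature is a local property. The warm-up estimate turns it into a global one, through a penalty that is zero near $\tilde q$ and therefore does not pass on the bias of $\tilde q$. For $\kappa>0$ define
$$F(r,\tilde q)=G(r)+4\Big(1-\frac{\kappa}{8|r-\tilde q|}\Big)_+(r-\tilde q).\tag{1}$$
If $G=\nabla\Psi$, then $F$ is the gradient of the loss in
$$\mathcal L(f)=\mathbb E\Big[\Psi(Q_Xf)+2\big(|Q_Xf-\tilde q|-\kappa/8\big)_+^2\Big].\tag{2}$$
No label appears in Eq. (2).

**Theorem 3 (Equivalence with the supervised objective).** *Let $G$ be a field with $\kappa_\mu(G)\ge\kappa>0$ and $b_\mu(G)\le\kappa^2/32$. There is an affine map $C_\star$, depending only on $G$, $\kappa$ and $\mu$, with*
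$$\|C_\star-I\|\le2b_\mu(G)/\kappa\le\kappa/16$$
*and the following property. Put $\mathcal D(f)=\mathbb E\|C_f-C_\star\|^2$. Under (A1), and (A3) with $\delta=\kappa/16$, every score satisfies*
$$\mathbb E\big\langle F(Q_Xf,\tilde q),\,Q_Xf-C_\star q\big\rangle\ \ge\ \frac\kappa2\,\mathcal D(f).\tag{3}$$
*If $G=\nabla\Psi$ and $\mathcal L_\star=\mathbb E\Psi(C_\star q)$, then also*
$$\frac\kappa4\,\mathcal D(f)\ \le\ \underbrace{\mathcal L(f)-\mathcal L_\star}_{\text{unlabeled excess loss}}\ \le\ \frac52\,\mathcal D(f).\tag{4}$$

Under (A2), the score $C_\star f^*$ attains $\mathcal L_\star$. So over any class containing this score, including a class of neural networks, every minimizer of $\mathcal L$ has the same invertible confusion matrix in almost every domain. If the class is convex, Eq. (3) shows that every stationary point is such a minimizer.

A small bias in the field changes $C_\star$ but leaves the invariance exact. This is why $\mu$ need not be known (Sec. 4).

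**Remark 1.** Independence is needed only approximately. Suppose the law of $q$ given $\mathbf Q$ is always within $\rho\le\kappa/12$ of $\mu$ in $W_1$. Then the lower bound in Eq. (4) becomes $\frac\kappa8\mathcal D(f)-3\rho\sqrt{\mathcal D(f)}$. Hence $\mathcal L(f)\le\mathcal L_\star$ implies $\sqrt{\mathcal D(f)}\le24\rho/\kappa$.

### 3.3 Sufficiency and Necessity of Reweighted Alignment

**Recovery of the Weights.** The labeled source is needed only to identify the single matrix $C_\star$. Let $C_f^P$ be the confusion matrix of $f$ on the source. The black-box shift estimator of [9], in the constrained form of [2], is
$$\hat q\in\arg\min_{p\in\Delta}|C^P_fp-Q_Xf|,\qquad \hat w=\hat q/p_Y.\tag{5}$$

**Proposition 1.** *With $C_\star$ as in Thm. 3,*
$$|\hat q-q|\le3\big(\|C^P_f-C_\star\|+\|C_f-C_\star\|\big).$$
*If the source is drawn from the population independently of $f$, then $\mathbb E|\hat q-q|^2\le36\,\mathcal D(f)$.*

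**Recovery of the Triplet.** The weights can now be held fixed while $g$ is trained. For a fixed source, put
$$D_{\rm mar}(g)=\mathbb E\,d_{\rm TV}(P^{\hat w}_Z,Q_Z),\qquad D_{\rm con}(g)=\mathbb E\max_yd_{\rm TV}(P_{Z|Y=y},Q_{Z|Y=y}),$$
and let $\zeta=\mathbb E\,d_{\rm TV}(\hat q,q)$. The quantity $D_{\rm mar}$ needs no target labels, and Prop. 1 controls $\zeta$.

**Theorem 4 (Sufficiency and necessity without target labels).** *Assume (A1), let some field have curvature at least $\kappa>0$, and let the loss take values in $[0,1]$. Every measurable transformation $g$ satisfies*
$$D_{\rm mar}(g)-\zeta\ \le\ D_{\rm con}(g)\ \le\ \frac{D_{\rm mar}(g)+\zeta}{\kappa},\tag{6}$$
$$\mathbb E\sup_h\big|\varepsilon_{P^{\hat w}}(h\circ g)-\varepsilon_Q(h\circ g)\big|\ \le\ \frac{D_{\rm mar}(g)+2\zeta}{\kappa}.\tag{7}$$
*Let $J(g)=\mathbb E\min_h\varepsilon_{P^{\hat w}}(h\circ g)+D_{\rm mar}(g)/\kappa$. Suppose that $D_{\rm con}(g_{\rm con})=0$ and $J(\hat g)\le J(g_{\rm con})$. If $\hat h$ minimizes $\varepsilon_{P^{\hat w}}(h\circ\hat g)$ in each domain, then*
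$$\mathbb E\,\varepsilon_Q(\hat h\circ\hat g)\ \le\ \mathbb E\min_h\varepsilon_Q(h\circ g_{\rm con})+4\zeta/\kappa.\tag{8}$$

**Comparison with Existing Bounds.** Eq. (7) replaces the conditional term of Thm. 1 by an observable one. Eq. (6) gives the implication sought in [2, Thm. 3.4], on average over domains and without the target error. By Eq. (8), the learned triplet competes with every ideal GLS triplet in the class, even if the competitor's hypothesis is fitted to target labels.

### 3.4 Necessity of Warm-Up: A Sharp Threshold

Luo and Ren observe experimentally that their algorithm needs its warm-up stage. In the present setting, the accuracy needed for identification can be determined.

**Proposition 2.** *Consider two populations that satisfy (A1)–(A3) with radius $\delta$ and have the same law of $(Q_X,\tilde q)$. Let $f$ and $f'$ be their scores in (A2).*

*(a) Suppose that, for the first population, $S$ is a full-dimensional polytope whose vertices are more than $4\delta$ apart. Then $Q_Xf'=T\,Q_Xf$ almost surely, for a fixed invertible $T$. One labeled domain distinguishes the populations unless $T=I$.*

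*(b) The conclusion can fail when $K=2$ and the vertices are exactly $4\delta$ apart.*

For two classes, the tolerable warm-up error is therefore one quarter of the range of the label shift. A larger label shift tolerates a worse initial model.

## 4 Learning Framework and Algorithm

**Learning Framework.** The results above give three consecutive steps.

**(a) Field selection.** If $\mu$ is known, Thm. 2 supplies $G$. Otherwise, let $\nu$ be the empirical law of $\tilde q$ over a separate set of domains, and choose any $G$ in a convex dictionary of fields with
$$b_\nu(G)\le\kappa^2/64,\qquad\kappa_\nu(G)\ge3\kappa/2.\tag{9}$$
These constraints are convex.

For $\|H\|=1$, the functions $\langle G(q),Hq\rangle$ and $\langle DG(q)Hq,Hq\rangle$ are 2-Lipschitz and 3-Lipschitz on $\Delta$. Replacing $\mu$ by $\nu$ thus changes the bias by at most $2W_1(\mu,\nu)$ and the curvature by at most $3W_1(\mu,\nu)$.

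Suppose the dictionary contains a field of zero bias and curvature at least $2\kappa$ for $\mu$. If $W_1(\mu,\nu)\le\kappa^2/128$, then Eq. (9) is feasible and every solution satisfies the hypotheses on $G$ in Thm. 3. This condition on $W_1$ eventually holds, almost surely, when $\delta<\kappa^2/128$.

**(b) $w$ estimation.** Learn a score by the algorithm below, and apply Eq. (5).

**(c) GLS correction.** Minimize $J$ over $g$, and fit $h$ on the reweighted source.

**Algorithm.** Let $\phi$ be a kernel feature map with $\|\phi(x)\|\le1$. Assume it contains a constant feature, so that $\langle a,\phi(x)\rangle\equiv1$ for a known vector $a$. For $B\ge1$ consider the scores $f_\Theta=\Theta\phi$ with
$$\Theta\in\mathbb B=\{\Theta:\ \|\Theta\|\le B,\ \mathbf 1^\top\Theta=a^\top\}.$$

> **Algorithm 1: Label-free learning of an invariant score**
>
> **Input:** a field $G$, and $m$ independent domains, each with $n$ unlabeled i.i.d. samples and a rough estimate $\tilde q_t$.
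>
> 1. Choose any $\Theta_1\in\mathbb B$.
> 2. For $t=1,\dots,m$, compute the average $\bar\phi_t$ of $\phi$ over the samples of domain $t$, and set
> $$\Theta_{t+1}=\mathrm{proj}_{\mathbb B}\Big(\Theta_t-\frac{2}{11\sqrt m}\,F(\Theta_t\bar\phi_t,\tilde q_t)\,\bar\phi_t^\top\Big).$$
>
> **Output:** $\bar f=\frac1m\sum_{t=1}^mf_{\Theta_t}$.

The field need not be a gradient, so the algorithm covers every learnable law.

**Theorem 5 (Finite-sample guarantee).** *Assume (A1), and let $G$, $\kappa$ and $\mathcal D$ be as in Thm. 3. For any $\Theta^*\in\mathbb B$ with $\|\Theta^*\|\le B/2$, put*
$$\alpha=\mathbb E\|C_{f_{\Theta^*}}-I\|^2,\qquad\xi=\mathbb E\big(|\tilde q-q|-\kappa/16\big)_+^2 .$$
*Then*
$$\mathbb E\,\mathcal D(\bar f)\ \le\ \frac{88B^2}{\kappa\sqrt m}+\frac{2020}{\kappa^2}\Big(\frac{B^2}n+\alpha+\xi\Big).\tag{10}$$

The terms $\alpha$ and $\xi$ measure violations of (A2) and (A3). When both vanish, the error tends to zero although the warm-up bias stays constant. In general $\xi\le16\kappa^{-2}\mathbb E|\tilde q-q|^4$, so a warm-up error that is small only on average enters at second order. With an independent source, Prop. 1 bounds the expected excess risk in Eq. (8) by $12\kappa^{-1}\sqrt{K\,\mathbb E\mathcal D(\bar f)}$.

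**Remark 2.** One labeled domain can serve for both warm-up and calibration. Suppose $\alpha=\xi=0$. Let $M_{\mathbf Q}=[Q_1\phi,\dots,Q_K\phi]$ and $\Sigma=\mathbb E[M_{\mathbf Q}M_{\mathbf Q}^\top]$. Since $C_{f_\Theta}-C_\star=(\Theta-C_\star\Theta^*)M_{\mathbf Q}$, all $\Theta\in\mathbb B$ and $\lambda>0$ satisfy
$$\|C^P_{f_\Theta}-C_\star\|^2\le\big(\mathcal D(f_\Theta)+4\lambda B^2\big)\,\|(\Sigma+\lambda)^{-1/2}M_{\mathbf P}\|^2 .$$
The last factor has mean $\mathrm{tr}\,\Sigma(\Sigma+\lambda)^{-1}$, which is $o(1/\lambda)$ as $\lambda\to0$ because $\mathrm{tr}\,\Sigma\le K$. Taking $\lambda$ equal to the bound in Eq. (10) shows that $C^P_{\bar f}\to C_\star$ in probability.

## 5 Worked Example: Dirichlet Label Shift

Dirichlet laws are commonly used to simulate label shift. For them, the potential has a closed form.

**Proposition 3.** *Let $\mu$ be any Dirichlet law. Let $\pi_y$ be the monic cubic orthogonal to all quadratics under the Beta law of $q_y$, and put*
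$$\Psi(r)=\sum_{y=1}^K\int_0^{r_y}\pi_y(t)\,dt .$$
*After a smooth cutoff of $\Psi$ away from $\Delta$ and a rescaling, $\nabla\Psi$ is a field with zero bias and positive curvature.*

For two classes and uniform $\mu$, put $x=2r_1-1$. Up to a positive factor and an additive constant, $\Psi=x^4-\frac65x^2$. This double well has the form of the constant-modulus cost [16].

Marginal alignment would use the single well $x^2$, which pulls the average predictions of all domains together. The double well keeps them apart. Once averaged over the label shift, it still penalizes small variations of the confusion matrix.

## 6 Conclusions

With many unlabeled domains and independent shifts, the conditional discrepancy in GLS theory can be minimized without target labels. This is possible exactly when the law of the label shift has finitely many affine symmetries, whatever the form of the conditional shift.

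The results have limits. They do not apply to a single target distribution. The radius guaranteed for Algorithm 1 can be much smaller than the identification threshold of Prop. 2. Step (c) is analyzed only at the population level, and we report no experiments. Reaching the threshold with an efficient algorithm, and treating continuous labels, remain open.

## Supplementary Material

### A. Proof of Theorem 2, (b) ⇒ (c)

If the support of $\mu$ does not affinely span $V$, some nonzero $H\in\mathbb A$ vanishes on it. Then $I+tH\in\mathrm{Aut}(\mu)$ for all small $t$. So under (b) the support spans $V$. We assume that (c) fails and construct a one-parameter group of symmetries.

**Step 1: Duality.** Every smooth, compactly supported $G:V\to V_0$ has a positive multiple that is a field. For such $G$, consider the quadratic form
$$\mathcal Q_G(H)=\mathbb E\langle DG(q)Hq,Hq\rangle$$
on $\mathbb A$. The forms arising from zero-bias $G$ make up a linear subspace that misses the open cone of positive definite forms. By separation, there are nonzero $H_1,\dots,H_k\in\mathbb A$, with $k\ge1$, such that $\sum_i\mathcal Q_G(H_i)=0$ whenever $\mathbb E[G(q)q^\top]=0$.

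The functional $G\mapsto\sum_i\mathcal Q_G(H_i)$ therefore factors through $G\mapsto\mathbb E[G(q)q^\top]$. So it equals $-\mathbb E\langle G(q),H_0q\rangle$ for some $H_0\in\mathbb A$.

Use affine coordinates $x\in\mathbb R^{K-1}$ on $V$. Regard $H_i$ as the vector field $H_i(x)=A_ix+b_i$, and put $X_i\psi=D\psi[H_i]$. All sums run over $i\ge1$. Taking $G$ to be $\psi$ times a constant vector gives
$$\sum_i\mathbb E[(X_i\psi)H_i]+\mathbb E[\psi H_0]=0.\tag{11}$$
This holds for every smooth $\psi$, since $\mu$ has compact support, and in any affine coordinates.

Define $\mathcal A\psi=\sum_iD^2\psi[H_i,H_i]+D\psi[H_0]$. Apply the $j$-th coordinate of Eq. (11) to $\chi\,\partial_j\psi$ and sum over $j$. This gives, for all smooth $\chi$ and $\psi$,
$$\mathbb E[\chi\,\mathcal A\psi]=-\sum_i\mathbb E[X_i\chi\,X_i\psi].\tag{12}$$

**Step 2: The flows of $H_1,\dots,H_k$ preserve $S$.** Let $s(u)=\max_{x\in S}\langle u,x\rangle$. This convex function is differentiable almost everywhere. Where it is differentiable, the maximizer is unique, equals $\nabla s(u)$, and lies in the support of $\mu$.

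Fix such a $u$. Taking $\chi=1$ and $\psi=e^{\lambda\langle u,x\rangle}$ in Eq. (12) gives
$$\sum_i\mathbb E_\lambda\langle u,H_i\rangle^2=-\lambda^{-1}\mathbb E_\lambda\langle u,H_0\rangle,$$
where $\mathbb E_\lambda$ refers to the probability law proportional to $\psi\,d\mu$. As $\lambda\to\infty$, this law converges to the point mass at $\nabla s(u)$. Hence $\langle u,H_i(\nabla s(u))\rangle=0$ for every $i\ge1$.

Let $T_t$ be the flow of $H_i$, and put $u_t=e^{tA_i^\top}u$. The support function of $T_tS$ at $u$ is
$$s(u_t)+\int_0^t\langle u_\tau,b_i\rangle\,d\tau .$$
It is locally Lipschitz in $t$. Whenever $s$ is differentiable at $u_t$, its derivative is $\langle u_t,H_i(\nabla s(u_t))\rangle=0$. By Fubini's theorem, for almost every $u$ this holds for almost every $t$. By continuity in $u$, $T_tS=S$ for all $t$.

This already proves the last sentence of the theorem. If no gradient field works, the separation in Step 1, restricted to gradients, gives $\mathbb E[\mathcal A\psi]=0$ for all smooth $\psi$. Step 2 used nothing else, so $\mathrm{Aut}(S)$ is infinite.

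**Step 3: The remaining drift preserves volume.** Write $\mathcal A=\sum_iX_i^2+\tilde X$, where $\tilde X$ is differentiation along the affine field $\tilde H=H_0-\sum_iA_iH_i$. The linear part of $\tilde H$ is $\tilde A=A_0-\sum_iA_i^2$. None of these operators raises the degree of a polynomial.

Let $\mathcal I$ be the space of polynomials of degree at most two that vanish on the support of $\mu$, and let $\psi\in\mathcal I$. Eq. (12) with $\chi=\psi$ gives $X_i\psi\in\mathcal I$. With $\chi=\mathcal A\psi$, it then gives $\mathcal A\psi\in\mathcal I$. Hence $\tilde X\mathcal I\subset\mathcal I$.

Let $\omega$ be the squared Mahalanobis distance defined by the mean and covariance of the uniform law on $S$. It is invariant under $\mathrm{Aut}(S)$, so $X_i\omega=0$ by Step 2. Eq. (12) with $\psi=\omega$ and $\chi=\mathcal A\omega$ gives $\tilde X\omega=\mathcal A\omega\in\mathcal I$. Therefore $e^{t\tilde X}\omega-\omega\in\mathcal I$ for every real $t$.

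So $\omega$ is constant along each $\tilde H$-orbit that starts in the support, and these orbits are bounded in both time directions. Since the support spans, $e^{t\tilde A}$ is bounded over $t\in\mathbb R$. Taking determinants gives $\mathrm{tr}\,\tilde A=0$.

**Step 4: The fields are rotations.** Choose coordinates in which $\mu$ has mean zero and identity covariance. Eq. (11), applied to $\psi=1$ and to the coordinate functions, gives
$$b_0=0,\qquad A_0=-\sum_i(A_iA_i^\top+b_ib_i^\top).$$
Consequently
$$0=\mathrm{tr}\,\tilde A=-\sum_i\Big(\tfrac12\|A_i+A_i^\top\|^2+|b_i|^2\Big).$$
For $i\ge1$, each $A_i$ is thus skew-symmetric and each $b_i$ is zero. It follows that $\tilde H=0$ and $\mathcal A=\sum_iX_i^2$.

**Step 5: The rotations preserve $\mu$.** Equip the polynomials of degree at most $N$ with the inner product of the standard Gaussian law. Each $X_i$ is skew-adjoint on this space. Let $p$ represent the functional $\psi\mapsto\mathbb E_\mu\psi$. Then
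$$0=\mathbb E_\mu[\mathcal Ap]=\Big\langle p,\sum_iX_i^2p\Big\rangle=-\sum_i\langle X_ip,X_ip\rangle .$$
So $X_1p=0$, and $\mathbb E_\mu[X_1\psi]=-\langle X_1p,\psi\rangle=0$ on this space.

Since $N$ is arbitrary, the maps $e^{tA_1}$ preserve every moment of $\mu$. They preserve $\mu$ itself because its support is compact. As $A_1\neq0$, this contradicts (b). ∎

### B. Proof of Theorem 3 and Remark 1

**The map $C_\star$.** Put $\Phi(C)=\mathbb E_\mu[G(Cq)q^\top]\in\mathbb A$, $b=b_\mu(G)$, and $R=2b/\kappa\le\kappa/16$. If $b=0$, take $C_\star=I$. Otherwise, for $H\in\mathbb A$ with $\|H\|=R$, Taylor's formula gives
$$\langle\Phi(I+H),H\rangle=\mathbb E\langle G(q+Hq),Hq\rangle\ge-bR+\kappa R^2-R^3/2\ge0 .$$
By the standard corollary of Brouwer's theorem, there is $C_\star$ with $\|C_\star-I\|\le R$ and
$$\mathbb E_\mu[G(C_\star q)q^\top]=0.\tag{13}$$

**A pointwise inequality.** Let $\Pi$ be the projection onto the centered ball of radius $\kappa/8$. The penalty in Eq. (1) is $4(v-\Pi v)$ with $v=r-\tilde q$. The map $v\mapsto v-\Pi v$ is monotone and 1-Lipschitz. So $F$ is 5-Lipschitz in $r$ and 4-Lipschitz in $\tilde q$.

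Put $r_\star=C_\star q$ and suppose $|\tilde q-q|\le\kappa/16$. Then $|r_\star-\tilde q|\le\kappa/8$, so $F(r_\star,\tilde q)=G(r_\star)$. We claim that for all $u\in V_0$,
$$\langle F(r_\star+u,\tilde q)-G(r_\star),u\rangle\ \ge\ \langle DG(q)u,u\rangle-\frac\kappa2|u|^2.\tag{14}$$

The bounds on $DG$ give
$$\langle G(r_\star+u)-G(r_\star),u\rangle\ge\langle DG(q)u,u\rangle-\min\{2,\ \kappa/16+|u|/2\}\,|u|^2 .$$
The contribution of the penalty is nonnegative by monotonicity. This proves Eq. (14) when $|u|\le\kappa/2$.

When $|u|>\kappa/2$, put $v=u+r_\star-\tilde q$. The penalty contributes
$$4\langle v-\Pi v,u\rangle\ge4(|u|-\kappa/4)|u|\ge2|u|^2,$$
and Eq. (14) follows again.

**Averaging.** Take $H=C_f-C_\star$ and $u=Hq$, so that $Q_Xf=r_\star+u$. Given $\mathbf Q$, the matrix $H$ is fixed and $q\sim\mu$, by (A1). Hence $\langle G(r_\star),u\rangle$ has conditional mean zero, by Eq. (13). The right side of Eq. (14) has conditional mean at least $\frac\kappa2\|H\|^2$. This proves Eq. (3).

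If $G=\nabla\Psi$, then
$$\mathcal L(f)-\mathcal L_\star=\mathbb E\langle G(r_\star),u\rangle+\mathbb E\int_0^1\langle F(r_\star+tu,\tilde q)-G(r_\star),u\rangle\,dt .$$
The first term is zero. By Eq. (14) applied to $tu$, the integrand has mean at least $t\frac\kappa2\mathcal D(f)$. It is also at most $5t|u|^2$. Integrating gives Eq. (4).

For Remark 1, note that $\langle G(C_\star q),Hq\rangle$ is $3\|H\|$-Lipschitz on $\Delta$, and $\langle DG(q)Hq,Hq\rangle$ is $3\|H\|^2$-Lipschitz. So the first term is at least $-3\rho\sqrt{\mathcal D(f)}$. The integrand has mean at least $t(\kappa/2-3\rho)\mathcal D(f)\ge t\frac\kappa4\mathcal D(f)$. ∎

### C. Proofs of Proposition 1 and Theorem 4

**Proposition 1.** Put $\beta=\|C^P_f-C_\star\|+\|C_f-C_\star\|$. By optimality,
$$|C_f^P\hat q-C_fq|\le|C^P_fq-C_fq|\le\beta .$$
Hence $|C_\star(\hat q-q)|\le2\beta$. The smallest singular value of $C_\star$ is at least $15/16$, so $|\hat q-q|\le3\beta$. For an independent source, each of the two terms of $\beta$ has mean square $\mathcal D(f)$. ∎

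**Theorem 4.** Let $\Lambda=\mathbb E[qq^\top]$. Take $H=vc^\top$, with $v\in V_0$ a unit vector and $c\in\mathbb R^K$. Then
$$\kappa|c|^2\le\mathbb E\langle DG(q)Hq,Hq\rangle\le\mathbb E|Hq|^2=c^\top\Lambda c .$$
So $|\Lambda^{-1}q|\le1/\kappa$ on $\Delta$.

The signed measures $\sigma_y=Q_{Z|Y=y}-P_{Z|Y=y}$ depend only on $\mathbf Q$, and $Q_Z-P_Z^{w^*}=\sum_yq_y\sigma_y$. By (A1),
$$\sigma_y=\mathbb E\big[(\Lambda^{-1}q)_y\,(Q_Z-P^{w^*}_Z)\ \big|\ \mathbf Q\big].$$
Taking total variation norms in these two identities gives
$$\mathbb E\,d_{\rm TV}(P_Z^{w^*},Q_Z)\le D_{\rm con}(g)\le\kappa^{-1}\mathbb E\,d_{\rm TV}(P_Z^{w^*},Q_Z).$$
Since $d_{\rm TV}(P_Z^{w^*},P_Z^{\hat w})\le d_{\rm TV}(q,\hat q)$, Eq. (6) follows.

For every $h$, the two risks differ by at most $d_{\rm TV}(\hat q,q)+\max_yd_{\rm TV}(P_{Z|Y=y},Q_{Z|Y=y})$. Together with Eq. (6) and $\kappa\le1$, this gives Eq. (7).

Eq. (7) implies $\mathbb E\,\varepsilon_Q(\hat h\circ\hat g)\le J(\hat g)+2\zeta/\kappa$. For $g_{\rm con}$, we have $D_{\rm mar}\le\zeta$, and the risks differ by at most $d_{\rm TV}(\hat q,q)$. So
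$$J(g_{\rm con})\le\mathbb E\min_h\varepsilon_Q(h\circ g_{\rm con})+2\zeta/\kappa,$$
which proves Eq. (8). ∎

### D. Proof of Theorem 5, and of Theorem 2, (c) ⇒ (a)

Put $\Theta^\circ=C_\star\Theta^*$, which lies in $\mathbb B$. Let $U_t=F(\Theta_t\bar\phi_t,\tilde q_t)\bar\phi_t^\top$ be the update direction. Since $|F(r,\tilde q)|\le1+5|r-\tilde q|$, we have $\|U_t\|\le11B$.

The usual telescoping argument [22] applies to any bounded update directions. With step size $\eta=2/(11\sqrt m)$, it gives
$$\frac1m\sum_t\langle U_t,\Theta_t-\Theta^\circ\rangle\le\frac{(2B)^2}{2\eta m}+\frac\eta2(11B)^2=\frac{22B^2}{\sqrt m}.\tag{15}$$

Condition on the past and drop the index $t$. Write $D=\mathcal D(f_\Theta)$, $u=(C_{f_\Theta}-C_\star)q$, and $\tau^2=B^2/n+\alpha+\xi$. The sampling error $\bar\phi-Q_X\phi$ has mean zero given the domain, and mean square at most $1/n$.

First, $(\Theta-\Theta^\circ)\bar\phi=u+d$, where
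$$d=(\Theta-\Theta^\circ)(\bar\phi-Q_X\phi)-C_\star(C_{f_{\Theta^*}}-I)q,\qquad\|d\|_{L^2}\le\frac{2B}{\sqrt n}+2\sqrt\alpha\le3\tau .$$

Second, let $q^\dagger$ be the projection of $\tilde q$ onto the ball of radius $\kappa/16$ around $q$. Write
$$F(\Theta\bar\phi,\tilde q)=G(r_\star)+v+z,\qquad v=F(r_\star+u,q^\dagger)-G(r_\star).$$
The Lipschitz bounds on $F$ give $|v|\le5|u|$ and $\|z\|_{L^2}\le5B/\sqrt n+4\sqrt\xi\le7\tau$.

By Eq. (13), (A1) and the centering of the sampling error, $\mathbb E\langle G(r_\star),u+d\rangle=0$. By Eq. (14), $\mathbb E\langle v,u\rangle\ge\kappa D/2$. Since that inequality is pointwise, $\tilde q$ may depend on the samples. Using $\|u\|_{L^2}\le\sqrt D$ and Cauchy–Schwarz,
$$\mathbb E\langle U,\Theta-\Theta^\circ\rangle\ge\frac\kappa2D-22\tau\sqrt D-21\tau^2\ge\frac\kappa4D-\frac{505\tau^2}\kappa .$$
Substituting into Eq. (15) and using the convexity of $\mathcal D$ gives Eq. (10).

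For (c) ⇒ (a), let $\kappa$ be the curvature of the field and take $\delta=\kappa/16$. Use one-hot features, exact means ($n=\infty$) and $B=m^{1/8}$. The bias is zero, so $C_\star=I$. For large $m$ we can take $f_{\Theta^*}=f^*$, so that $\alpha=\xi=0$. The bound in Eq. (10) then tends to zero. ∎

### E. Proofs of Theorem 2, (a) ⇒ (b), and Proposition 2

**Lemma 1.** *Let $q,q'$ be random points of $\Delta$. Let $C,C'$ be bounded random affine maps, independent of $q$ and $q'$ respectively. Suppose $(q,Cq)$ and $(C'q',q')$ have the same law. Then there are two populations on a finite input space that satisfy (A1) and (A2), with label distributions $q$ and $q'$. Their unlabeled marginals are $N(q,Cq)$ and $N(C'q',q')$ for one injective affine map $N$, and so have the same law.*

*Proof.* Let $\mathcal X=\{1,2\}\times\{1,\dots,K\}$. For $x^1,x^2\in V$, let $N(x^1,x^2)$ give the point $(j,k)$ mass $\frac1{2K}+\gamma(x^j_k-\frac1K)$. For small $\gamma>0$, the measures
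$$Q_y=N(e_y,Ce_y),\qquad Q'_y=N(C'e_y,e_y)$$
are probability measures, and their mixtures are as stated.

Define $f^j(i,k)=\mathbf 1/K+\gamma^{-1}1_{\{i=j\}}(e_k-\mathbf 1/K)$. Then $N(x^1,x^2)f^j=x^j$. So $f^1$ and $f^2$ verify (A2) in the two populations. ∎

**(a) ⇒ (b).** Suppose $\mathrm{Aut}(\mu)$ is infinite, and fix $\delta\in(0,1]$. There is $T\in\mathrm{Aut}(\mu)$ with $0<\|T-I\|\le\delta$. If the support does not span, this was shown in part A. If it spans, $\mathrm{Aut}(\mu)$ is an infinite group of orthogonal maps in whitened coordinates, so it accumulates at $I$.

Apply Lemma 1 with $q,q'\sim\mu$, with $C$ uniform on $\{I,T\}$, and with $C'$ uniform on $\{I,T^{-1}\}$. In both populations let $\tilde q$ be the first argument of $N$. Then (A3) holds in both, and $(Q_X,\tilde q)$ has the same law.

In either population, the labeled domain has class-conditionals $N(e_y,e_y)$ with probability $1/2$. Given this event, the learner's output $\hat f$ has the same law in both. Its confusion matrices on the other type of domain are given by
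$$R_1x=N(x,Tx)\hat f,\qquad R_2x=N(T^{-1}x,x)\hat f .$$
Thus $R_1=R_2T$, and
$$\|T-I\|\le\|R_1-I\|+2\|R_2-I\| .$$
That type has probability $1/2$ in each population, so the learner fails in at least one of them. ∎

**Proposition 2(a).** Put $q=Q_Xf$ and $q'=Q_Xf'$. The law of $(q,q',\tilde q)$ is the same in both populations, so $|q-q'|\le2\delta$ almost surely. Let $\Gamma$ be the convex hull of the support of $(q,q')$, and let $S'$ be its projection on the second coordinate.

In the first population, $q'=Cq$, where $C=C_{f'}$ is independent of $q$. So $\Gamma$ is the convex hull of the points $(v,Cv)$, with $v$ a vertex of $S$ and $C$ in the support of its law. Every extreme point of $\Gamma$ therefore has a vertex of $S$ as its first coordinate.

Let $v'$ be an extreme point of $S'$. The fiber of $\Gamma$ over $v'$ is a face of diameter at most $4\delta$. Its extreme points are extreme in $\Gamma$, so their first coordinates are vertices of $S$. Distinct vertices are more than $4\delta$ apart, so the fiber is a single point.

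In the second population, $q=C'q'$ with $C'$ independent of $q'$. Hence $(C'v',v')$ lies in this fiber for every $C'$ in the support of its law. All these maps agree on the extreme points of $S'$, and so on $S'$. Thus $q=T^{-1}q'$ for a fixed affine map, which is invertible because $S$ is full-dimensional.

It follows that $C_{f'}=T$ almost surely in the first population, whereas $C_{f'}=I$ in the second. A labeled domain reveals this matrix.

**Proposition 2(b).** Parametrize the segment $\Delta$ by arc length, and take $\delta$ small. Let $(q,q')$ be uniform on the three points
$$(0,2\delta),\qquad(4\delta,2\delta),\qquad(4\delta,6\delta).$$
Let $C$ send $0$ to $2\delta$, and send $4\delta$ to $2\delta$ or $6\delta$ with equal probability. Let $C'$ send $6\delta$ to $4\delta$, and send $2\delta$ to $0$ or $4\delta$ with equal probability.

Lemma 1 applies. The estimate $\tilde q=(q+q')/2$ satisfies (A3) in both populations, and both supports have diameter $4\delta$. Yet $q'$ is not a function of $q$. ∎

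### F. Proof of Proposition 3

Fix $y$, and write $t=q_y$, $\pi=\pi_y$ and $p=\pi'$. For $H\in\mathbb A$,
$$(Hq)_y=H_{yy}t+(1-t)W_y,\qquad W_y=\sum_{k\ne y}H_{yk}\frac{q_k}{1-t}.$$
Under a Dirichlet law, $W_y$ is independent of $t$. Hence $\mathbb E[\pi(t)(Hq)_y]=0$, and the bias is zero.

Let $\ell$ be an affine function. Integration by parts against the Beta density turns $\mathbb E[p(t)\ell(t)\,t(1-t)]$ into the mean of $\pi$ times a quadratic, which is zero. So $p$ is the degree-two orthogonal polynomial of a positive weight on $(0,1)$. Its roots lie in that interval and its leading coefficient is positive, so $p(0)>0$ and $p(1)>0$.

Since $t^2=t-t(1-t)$, and $p(t)-p(1)$ is $(1-t)$ times an affine function,
$$c_y:=\mathbb E[p\,t^2]=\mathbb E[p\,t]=\frac{\mathbb E[p^2t]}{p(1)}>0 .$$
In the same way, $c'_y:=\mathbb E[p\,(1-t)^2]>0$. The cross term $\mathbb E[p\,t(1-t)]$ is zero, so
$$\mathbb E\,D^2\Psi(q)[Hq,Hq]=\sum_y\big(c_yH_{yy}^2+c_y'\,\mathbb EW_y^2\big).$$
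This is positive unless $H=0$. ∎
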